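# Monotone Complexity of the Partial Multicut Problem in Graphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Partial Multicut problem, edges of minimum total weight must be removed from an $n$-vertex graph $G$ so as to separate a prescribed number of the pairs listed in a demand graph $H$. Bentz and Le Bodic solved it in time $O(n^{2k+7})$ when $G+\bar H$ has fixed treewidth $k$, by a dynamic program that applies only minima and sums to the weights. We determine how far such algorithms can be improved. We lower the exponent to $2k+5$. We then prove, with no complexity assumption, that for every $k\ge4$ this is the exact exponent for circuits whose gates are arbitrary nondecreasing functions of two real numbers. The lower bound holds even if $H$ is complete and the weights are at most $n^2$. It rests on a monotone lower bound for finding a word of a linear code in given lists of symbols. Without monotonicity, time $\tilde O(Wn^{k+5})$ suffices for weights at most $W$. Under the Strong Exponential Time Hypothesis, time $O(n^{k-\epsilon})$ is impossible for every $k\ge3$ and $\epsilon>0$, even with unit weights.

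*Keywords:* partial multicut, treewidth, dynamic programming, monotone circuits

## 1. Introduction

Cut problems measure the vulnerability of a network: they ask for the cheapest set of links whose failure interrupts enough of its communications. Dynamic programming on tree decompositions is one of the few tools that solve them exactly, so it is natural to ask whether a given dynamic program does more work than necessary.

An instance of Partial Multicut (PMC) consists of a connected undirected graph $G=(V,E)$ with $n$ vertices, positive integer weights $w$ on $E$, a *demand graph* $H=(V_H,S)$ on a set $V_H\subseteq V$ of *terminals*, and an integer $1\le P\le|S|$. A *cut* is a set of edges of $G$. It is *feasible* if its removal disconnects at least $P$ pairs of $S$, and we seek a feasible cut of minimum weight. We write $\bar H$ for the complement of $H$ on $V_H$, and $+$ for the union of graphs.

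The case $P=|S|$ is Multicut, which is **APX**-hard in stars [9] but FPT w.r.t. $tw(G+H)$ [11]. Bentz and Le Bodic [4] extended the latter result to PMC. They also introduced the parameter $tw(G+\bar H)$, which suits dense demand graphs, gave an $O(n^{2k+7})$-time algorithm for $tw(G+\bar H)\le k$, and asked whether an FPT algorithm can be ruled out. We know of no later improvement. Their tables have only $n^{k+O(1)}$ entries. The factor 2 in the exponent comes from the join nodes, where two tables are combined entry by entry.

To study this factor, we fix the *skeleton* $(G,H,P)$ and view the optimum as a function of $w$. A *monotone circuit* has the weights and real constants as inputs, and each gate computes an arbitrary nondecreasing function $\mathbb R^2\to\mathbb R$. These are the monotone real circuits of Pudlák [21]. They include *tropical circuits*, which use only $\min$ and $+$ and are the usual model of pure dynamic programming [14]. They also allow maxima, thresholds and rounding. They do not allow subtraction or branching on the weights.

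Lower bounds in terms of treewidth or pathwidth are known for tropical circuits computing independent sets [16, 19] and tours [16], and for monotone arithmetic circuits computing homomorphism polynomials [18]. These bounds do not exceed the size of the natural tables. A quadratic cost of join nodes was justified for Bisection [7] by the $(\min,+)$-convolution hypothesis, which has since been refuted [1]. For integer programs of bounded branch-width, a similar gap between table size and join cost is discussed in [8].

Our main result is that the exponent of PMC for monotone circuits is exactly $2k+5$ when $k\geq4$. Table 1 summarizes the bounds. Throughout, $k$ is a constant, $\epsilon>0$ is arbitrary, and $\tilde O$ hides logarithmic factors.

| Model | Upper bound | Lower bound |
|---|---|---|
| Monotone circuits | $O(n^{2k+7})$ [4], $O(n^{2k+5})$ (Sec. 2.1) | $n^{2k+5-\epsilon}$ if $k\ge4$, unconditionally (Sec. 4.3) |
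| All algorithms, unit weights | $O(n^{2k+7})$ [4], $\tilde O(n^{k+5})$ (Sec. 2.2) | no $O(n^{k-\epsilon})$ if $k\ge3$, under SETH (Sec. 3.3) |

Table 1: Complexity of PMC when $tw(G+\bar H)\le k$.

We close this section with our conventions on treewidth. A *tree decomposition* is a tree whose nodes $i$ carry *bags* $X_i$ of vertices, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. The *treewidth* $tw$ is the least possible value of $\max_i|X_i|-1$. A rooted decomposition is *nice* if its root and leaves have empty bags and every non-leaf node is of one of three types:

- an *introduce* node adds one vertex to the bag of its only child;
- a *forget* node removes one vertex from the bag of its only child;
- a *join* node has the same bag as its two children.

We also require that *every join node has an introduce node as a child*. To achieve this, take a decomposition of width at most $k$, computable in linear time [5], in which no bag contains an adjacent bag. Between a bag $X$ and each child $X'$, first forget $X'\setminus X$, then introduce the nonempty set $X\setminus X'$. Join the resulting copies of $X$ one at a time, and add chains at the root and the leaves. The result has $O(n)$ nodes.

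## 2. PMC with bounded $tw(G+\bar H)$

We first refine the algorithm of [4], from which we take the idea of counting terminals per component and subtracting the edges of $\bar H$. We then speed it up by giving up monotonicity.

### 2.1. A monotone algorithm

Take a nice decomposition of $G+\bar H$ of width at most $k$. Let $V_i$ be the union of the bags in the subtree rooted at $i$, and call the vertices of $V_i\setminus X_i$ *forgotten*. A partition of $V_i$ is *tidy* if, for each part, the nodes of this subtree whose bags meet the part form a subtree. The *state* $(\pi,x,u)$ of a tidy partition is defined as follows:

- $\pi$ is the partition induced on $X_i$;
- for each class $C$ of $\pi$, $x_C$ is the number of forgotten terminals in the part containing $C$;
- $u$ is the number of pairs of terminals lying in a common part disjoint from $X_i$, minus the number of edges of $\bar H$ that lie inside a part and have a forgotten end.

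Its *cost* is the weight of the edges of $G$ that join different parts and have a forgotten end. We compute the minimum cost of each state.

*If $i$ is a leaf.* There is one state, of cost 0.

*If $i$ is an introduce node.* Put the new vertex in a class of $\pi$, or in a new class with counter 0. Nothing else changes.

*If $i$ is a forget node.* Let $v$ be the vertex removed and $C$ its class. Add 1 to $x_C$ if $v$ is a terminal. Subtract from $u$ the number of $\bar H$-neighbors of $v$ in $C$, and add to the cost the weights of the edges from $v$ to $X_i\setminus C$. Remove $v$ from $C$. If $C$ becomes empty, discard it and add $\binom{x_C}2$ to $u$.

*If $i$ is a join node.* States $(\pi,x,u)$ and $(\pi,x',u')$ of the two children give $(\pi,x+x',u+u')$, and the costs add up.

*At the root.* Return the least cost of a state with $u\le|S|-P$.

*Proof of correctness.* By tidiness, an introduced vertex is either alone in its part or shares it with another vertex of the bag. Likewise, a part that contains forgotten vertices from both sides of a join meets the bag. Hence the rules generate exactly the tidy partitions. Each edge of $G$ or $\bar H$ is accounted for once, when its first end is forgotten. At the root, $u$ is therefore the number of pairs of $S$ lying inside parts. Any partition with $u\le|S|-P$ gives a feasible cut, and the components left by an optimal cut form such a partition, which is tidy.

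*Running time.* Let $\nu_i=1+|V_i\setminus X_i|$. Since $0\le x_C<\nu_i$ and $-k\nu_i\le u\le\nu_i^2$, node $i$ has $O(\nu_i^{k+3})$ states. An introduce node has only $O(\nu_i^{k+2})$, because the counter of the new vertex is 0 whenever $\pi$ has $k+1$ classes. A join node with children $j,j'$ thus needs $O(n^{2k+3}\nu_j\nu_{j'})$ operations. Any two vertices are forgotten on opposite sides of at most one join, so the products $\nu_j\nu_{j'}$ sum to $O(n^2)$. The other nodes need $O(n^{k+4})$ operations in total. The states that occur depend only on the skeleton, which yields:

**Theorem 1.** *If $tw(G+\bar H)\le k$, then PMC can be solved with $O(n^{2k+5})$ operations, and its optimum is computed by a tropical circuit of this size.*

### 2.2. A faster algorithm for small weights

Suppose that all weights are at most $W$. For each node and each $\pi$, store the set of all achievable vectors $(x,u,\text{cost})$. It lies in a box of $O(Wn^{k+4})$ integer points. A join node computes the sumset of two such sets, which takes time $\tilde O(Wn^{k+4})$ by fast polynomial multiplication. This use of the Fourier transform is standard [23]. Summing over the nodes gives:

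**Theorem 2.** *If $tw(G+\bar H)\le k$ and all weights are at most $W$, then PMC can be solved in time $\tilde O(Wn^{k+5})$.*

## 3. PMC with complete $H$

From now on, $H$ is the complete graph on $V$, so that $tw(G+\bar H)=tw(G)$. In Section 3.1, we encode systems of equations in PMC. In Section 3.2, we build systems that apply many tests to the same data. In Section 3.3, we deduce a first lower bound.

### 3.1. Encoding systems of equations

A *system of height $R\geq1$* consists of equations $A\xi=d$ in 0/1 variables, together with one *extra equation* $\gamma\cdot\xi=\gamma_0$. The entries of $A$ and $d$ are integers in $[0,R]$, those of $\gamma$ and $\gamma_0$ are integers in $[0,R^2]$, and no row of $A$ is zero. The *incidence graph* $\Gamma$ joins equation $i$ to variable $j$ when $A_{ij}\ne0$. The extra equation does not appear in $\Gamma$.

As in the reductions for Critical Node Cut in [12, 17], we use convexity to force components to have prescribed sizes. In addition, we obtain the extra equation at no cost in treewidth.

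**Proposition 1.** *Consider a system of height $R$ whose incidence graph has $h$ vertices and treewidth at most $k\geq1$. In time $n^2h^{O(1)}$, one can construct a skeleton with $H$ complete, $tw(G)\le k$ and $R\le n=O(h^4R)$, together with weights $w^0<n^2$, an integer $\omega$ and distinct edges $e_j$, such that:*

1. *every feasible cut has weight at least $\omega$;*
2. *the feasible cuts of weight $\omega$ are in bijection with the solutions $\xi$ of the system, and the cut of $\xi$ contains $e_j$ if and only if $\xi_j=1$.*

*If $\gamma=0$, then all weights are 1.*

*Proof.* We may assume that $\Gamma$ is connected. Otherwise, add a variable $\zeta$ and the equation $\zeta=0$, and for one variable $\xi_j$ of each component add the equation $\xi_j+\xi'_j+\zeta=1$, where $\xi'_j$ is new. Solutions extend uniquely, $h$ grows by a constant factor, and all new edges are bridges.

*An assignment problem.* Write $\gamma_j=\gamma'_j+R\gamma''_j$ with $0\le\gamma'_j,\gamma''_j\le R$, and let $C_j=1+R+\sum_iA_{ij}$. Obtain $\Gamma^+$ from $\Gamma$ by attaching three pendant vertices $j',j'',j^*$ to each variable $j$. Give the edges the *sizes*
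$$a(ij)=2A_{ij},\qquad a(jj')=2,\qquad a(jj'')=2R,\qquad a(jj^*)=2C_j,$$
and give the vertices the *targets*
$$\tau(i)=2d_i,\quad\tau(j)=2C_j,\quad\tau(j')=1-\gamma'_j,\quad\tau(j'')=R-\gamma''_j,\quad\tau(j^*)=C_j.$$

An *assignment* gives each edge of $\Gamma^+$ to one of its ends. Let $\delta_v$ be the total size received by $v$, minus $\tau(v)$. We use three quantities:

- $\Psi$ is the sum of $\delta_v^2$ over the vertices of $\Gamma$;
- $\Phi$ is the sum of $\tau(v)^2$ over the added vertices, which does not depend on the assignment;
- $\Lambda$ is the sum of $\gamma'_j$ over the $j'$ that receive their edge, plus the sum of $R\gamma''_j$ over the $j''$ that do.

When $j'$, $j''$ or $j^*$ receives its edge, its value $\delta_v^2$ increases by $4\gamma'_j$, $4R\gamma''_j$ or $0$, respectively. Hence
$$\sum_v\delta_v^2=\Phi+4\Lambda+\Psi.\tag{1}$$
A variable $j$ meets its target in exactly two ways: it receives only $jj^*$, which we read as $\xi_j=1$, or it receives exactly its other edges, which we read as $\xi_j=0$. Thus the assignments with $\Psi=0$ correspond to the solutions of $A\xi=d$, and they satisfy $\Lambda=\gamma\cdot\xi$.

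*The skeleton.* Let $\Gamma^+$ have $N$ vertices, called *hubs*, and $m$ edges. Set
$$\sigma=\sum_ea(e)+\sum_v|\tau(v)|,\qquad\Delta=\sum_ea(e)-\sum_v\tau(v),\qquad M=(N+4)\sigma.$$
To obtain $G$, subdivide each edge $e$ of $\Gamma^+$ by a vertex $z_e$, attach $a(e)-1$ leaves to $z_e$, and attach $M-\tau(v)-1$ leaves to each hub $v$. Then $tw(G)\le k$ and $n=NM+\Delta$. Since $h\le N\le4h$ and $2R\le\sigma=O(h^2R)$, we have $2hR\le n=O(h^4R)$. Set
$$Q=NM^2+2M\Delta+\Phi+4\gamma_0,\qquad P=\lceil(n^2-Q)/2\rceil.$$
A cut is feasible if and only if the squared sizes of the remaining components sum to at most $Q$. Note that $|\Delta|\le\sigma$ and $\Phi+4\gamma_0\le\sigma^2$, so $n\le Q<NM^2+4M\sigma$.

*Cuts with at most $m$ edges.* After such a cut, each hub and the leaves still attached to it number at least $M-\sigma$ vertices. If two hubs remain connected, the sum of squares is at least
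$$(N+2)(M-\sigma)^2\ge NM^2+4M\sigma>Q.$$
In particular, the empty cut is infeasible, so $1\le P\le\binom n2$. Moreover, a feasible cut with at most $m$ edges contains exactly one half of each subdivided edge, and nothing else. Such cuts correspond to assignments, each edge going to the hub that remains adjacent to $z_e$. The components then have sizes $M+\delta_v$, with $\sum_v\delta_v=\Delta$. By (1), the cut is feasible if and only if
$$\Psi+4\Lambda\le4\gamma_0.\tag{2}$$

*The weights.* Let $w_*=1+\sum_j\gamma_j<n^2$. Give the edge $jz_{jj'}$ weight $w_*-\gamma'_j$, the edge $jz_{jj''}$ weight $w_*-R\gamma''_j$, and every other edge weight $w_*$. Let $\omega=mw_*-\gamma_0$.

A cut with more than $m$ edges weighs more than $mw_*\geq\omega$. By (2), a feasible cut with $m$ edges weighs $mw_*-\Lambda\ge\omega+\Psi/4$. The feasible cuts of weight $\omega$ are therefore the assignments with $\Psi=0$ and $\Lambda=\gamma_0$, that is, the solutions of the system. Finally, take $e_j=j^*z_{jj^*}$. □

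### 3.2. Tracks

Let $k\ge3$ and $B=2^b$. We view $x\in\{0,1\}^{k\times b}$ as $k$ *registers* $x_1,\dots,x_k$ of $b$ bits, and write $\langle x_i\rangle$ for the integer held in $x_i$. A *test* consists of a linear form $\theta$ in the bits of $x$ and their complements, and a set $Z\subseteq\{0,\dots,D-1\}$. The coefficients of $\theta$ are nonnegative integers with sum less than $D$. The test is *passed* if $\theta(x)\in Z$.

Following the usual layout of SETH reductions [8, 20], a *track* with tests $(\theta_t,Z_t)$, $1\le t\le L$, carries $x$ past the tests one at a time. It has variables $x^0,\dots,x^{2L}\in\{0,1\}^{k\times b}$ and equations
$$E_i^t:\quad\langle x_i^{t-1}\rangle+\langle x_i^t\rangle=B-1\qquad(1\le i\le k,\ 1\le t\le2L).$$
They state that $x^t$ is the complement of $x^{t-1}$. In particular, the *head* $x^0$ equals the *tail* $x^{2L}$.

For test $t$, add variables $y_{t,z}$ for $z\in Z_t$, and consider the equation
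$$\theta_t+\sum_{z\in Z_t}(2D-z)\,y_{t,z}=2D,\tag{3}$$
where $\theta_t$ reads bits from $x^{2t-2}$ and complements from $x^{2t-1}$. As $0\le\theta_t<D<2D-z$, equation (3) holds if and only if exactly one $y_{t,z}$ equals 1, and $z=\theta_t$ for that variable.

We do not include (3) separately. Instead, we add $2B$ times (3) to $E_1^{2t-1}$. The original left side of $E_1^{2t-1}$ lies in $[0,2B-2]$, so reduction modulo $2B$ shows that the sum is equivalent to the two equations. All coefficients and right sides are at most $5BD$.

Register $i$ of the head may occur in one further equation $E_i^0$, and register $i$ of the tail in one further equation $E_i^{2L+1}$. These equations are distinct and are called the *ports* of the track.

**Lemma 3.** *The incidence graph of a track and its ports has a tree decomposition of width at most $k$ in which one bag is the set of head ports and another is the set of tail ports.*

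*Proof.* Start with the bag $\{E_1^0,\dots,E_k^0\}$, omitting absent ports throughout. To *replace* an equation, add the new one to the current bag and then remove the old one. This uses bags of size at most $k+1$. For $t=1,\dots,L$:

- replace $E_1^{2t-2}$ by $E_1^{2t-1}$;
- for $i=2,\dots,k$, replace $E_i^{2t-2}$ by $E_i^{2t-1}$, and then $E_i^{2t-1}$ by $E_i^{2t}$;
- replace $E_1^{2t-1}$ by $E_1^{2t}$.

Finally, replace each $E_i^{2L}$ by $E_i^{2L+1}$. Every variable occurs in at most three equations, and these lie in a common bag. Attach to that bag a new bag containing the variable and its equations. It has size at most $4\le k+1$. □

### 3.3. SETH-hardness of PMC with unit weights

The Strong Exponential Time Hypothesis (SETH) [13] states that for every $\epsilon>0$ there is a $c$ such that $c$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\epsilon)N})$.

**Theorem 4.** *Assume SETH, and let $k\ge3$ and $\epsilon>0$. Then PMC cannot be solved in time $O(n^{k-\epsilon})$, even if $tw(G)\le k$, $H$ is complete and all weights are 1.*

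*Proof.* We may assume $\epsilon\le1$. Store the $N$ variables of a $c$-CNF formula in $k$ registers of $\lceil N/k\rceil$ bits. Use one track, with one test per clause: $\theta$ counts the true literals, $Z=\{1,\dots,c\}$ and $D=c+1$. Take $0=0$ as the extra equation. The system has a solution if and only if the formula is satisfiable. By Lemma 3 and Proposition 1, it gives a PMC instance with $n\le2^{N/k}N^{O(1)}$. An $O(n^{k-\epsilon})$-time algorithm would thus solve $c$-SAT in time $2^{(1-\epsilon/k)N}N^{O(1)}$ for every $c$. □

In particular, under SETH, PMC is not FPT w.r.t. $tw(G+\bar H)$.

## 4. Monotone circuits for PMC with bounded $tw(G+\bar H)$

Sections 4.1 and 4.2 prove a lower bound for linear codes, and Section 4.3 transfers it to PMC.

We use the approximation method of Razborov [22] and Alon and Boppana [2], extended to real gates by Pudlák [21]. Detecting Reed–Solomon codewords, a problem due to Andreev, is already treated in [2], and monotone lower bounds for linear equations appear in [10]. Our spread families adapt those used for robust sunflowers [3, 6]. The point of our version is that it loses only a factor $q^{o(1)}$, even for codes that have words with disjoint supports.

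### 4.1. Spread families

Let $\ell\geq2$, let $q\ge2\ell$ be prime, and let $\mathcal C\subseteq\mathbb F_q^\ell$ be a linear code. For $I\subseteq[\ell]=\{1,\dots,\ell\}$, let $\bar I=[\ell]\setminus I$, and let $\mathcal C_I$ be the space of codewords that vanish outside $I$.

A *term on $I$* is a map $T:I\to\mathbb F_q$. We view it both as a subset of $U=[\ell]\times\mathbb F_q$ and as a vector that vanishes outside $I$. Codewords are terms on $[\ell]$. We write $\circ$ for the coordinatewise product.

Let $p>1$. A nonempty family $\mathcal F$ of terms on $I\neq\emptyset$ is *$p$-spread* if, for every $T\in\mathcal F$ and every nonzero $a\in\mathbb F_q^I$, at most $|\mathcal F|/p$ terms $T'\in\mathcal F$ satisfy $a\circ(T-T')\in\mathcal C$.

**Lemma 5.** *For every integer $r\ge1$, there is a random set $Y\subseteq U$ that never contains a codeword and has the following property. For every $p$-spread family $\mathcal F$ on a set $I\ne[\ell]$, the probability that $Y$ contains no term of $\mathcal F$ is at most $Kp^{-r}$, where $K$ depends only on $\ell$ and $r$.*

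*Proof.* Let $\Omega=\{1,\dots,\lfloor(q-1)/\ell\rfloor\}\subseteq\mathbb F_q$, so that $|\Omega|\ge q/(2\ell)$. In one *round*, choose independently a uniform word $\lambda$ of the dual code and a uniform $\mu\in\mathbb F_q^\ell$ with $\sum_i\mu_i=0$. An element $(i,z)$ *passes* if $\lambda_iz+\mu_i\in\Omega$, and a term passes if all its elements do. Perform $\ell r$ independent rounds, and let $Y$ be the set of elements that fail in fewer than $r$ rounds.

For a codeword $c$, we have $\sum_i(\lambda_ic_i+\mu_i)=0$, whereas $\ell$ elements of $\Omega$ never sum to 0. So some element of $c$ fails in each round, and one of its $\ell$ elements fails at least $r$ times. Hence $c\not\subseteq Y$.

Now consider a single round. Let $\psi$ be the indicator function of $\Omega^I$, with Fourier expansion $\psi(z)=\sum_a\hat\psi(a)e^{2\pi\mathrm i\,a\cdot z/q}$. Since $I\ne[\ell]$, the restriction of $\mu$ to $I$ is uniform. Each term on $I$ therefore passes with probability $\rho=\hat\psi(0)\ge\rho_0:=(2\ell)^{-\ell}$. Averaging first over $\mu$ and then over $\lambda$ gives
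$$\Pr[T\text{ and }T'\text{ pass}]=\sum_{a\,:\ a\circ(T-T')\in\mathcal C}|\hat\psi(a)|^2.$$
The index $a=0$ contributes $\rho^2$, and $\sum_a|\hat\psi(a)|^2\le1$ by Parseval's identity. So, for any $\mathcal Z\subseteq\mathcal F$, the number of passing terms of $\mathcal Z$ has mean $\rho|\mathcal Z|$ and variance at most $|\mathcal Z||\mathcal F|/p$. By Chebyshev's inequality, if $\mathcal Z\neq\emptyset$,
$$\Pr\big[\text{fewer than }\rho_0|\mathcal Z|/2\text{ terms of }\mathcal Z\text{ pass}\big]\le\frac{4|\mathcal F|}{p\rho_0^2|\mathcal Z|}.\tag{4}$$

Start with $\mathcal Z=\mathcal F$ and go through the rounds. If the event in (4) occurs, call the round *bad* and leave $\mathcal Z$ unchanged. Otherwise, keep only the terms that pass. We always have $|\mathcal Z|\ge(\rho_0/2)^{\ell r}|\mathcal F|$. Given the earlier rounds, each round is thus bad with probability at most $K'/p$, where $K'$ depends only on $\ell$ and $r$. The probability of at least $r$ bad rounds is at most $2^{\ell r}(K'/p)^r$. A term that remains at the end fails only in bad rounds, so it lies in $Y$ if there are fewer than $r$ of them. □

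Let $\mathcal F$ be a family of terms on $I$, and let $T_0$ be a term on $I_0\subseteq I$. The *link* of $\mathcal F$ at $T_0$ is the family $\{T\setminus T_0:T_0\subseteq T\in\mathcal F\}$ of terms on $I\setminus I_0$. We call $\mathcal F$ *reduced* if none of its links, including $\mathcal F$ itself, is $p$-spread. Links of reduced families are reduced.

**Lemma 6.** *A reduced family $\mathcal F$ on $I$ has at most $p^{|I|}|\mathcal C_I|$ terms.*

*Proof.* We use induction on $|I|$. The claim is trivial if $I$ or $\mathcal F$ is empty. Otherwise, there are $T\in\mathcal F$ and $a\ne0$ such that more than $|\mathcal F|/p$ terms $T'\in\mathcal F$ satisfy $a\circ(T-T')\in\mathcal C$. Let $I_0$ be the support of $a$. These terms have at most $|\mathcal C_{I_0}|$ distinct restrictions to $I_0$. By induction, the link at each restriction has at most $p^{|I|-1}|\mathcal C_{I\setminus I_0}|$ terms. The claim follows from $|\mathcal C_{I_0}||\mathcal C_{I\setminus I_0}|\le|\mathcal C_I|$. □

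### 4.2. A lower bound for linear codes

Consider a monotone circuit with one 0/1 input for each element of $U$, so that an input is a set $Y\subseteq U$. It *detects* $\mathcal C$ if, for some threshold $\vartheta$, its output is at least $\vartheta$ exactly when $Y$ contains a codeword.

Condition (b) below bounds the quantity that defines the treewidth of a code [15].

**Theorem 7.** *Fix $\ell\ge2$ and $0<\delta\le1$, and let $q$ be a prime that is sufficiently large in terms of $\ell$ and $\delta$. Let $\mathcal C\subseteq\mathbb F_q^\ell$ be a linear code. Suppose that some subsets of $[\ell]$ are called short, that all singletons and all subsets of short sets are short, and that $[\ell]$ is not short. Suppose also that:*

*(a) $\dim\mathcal C_I+\dim\mathcal C_{\bar I}<\dim\mathcal C$ for every nonempty short set $I$;*

*(b) $\dim\mathcal C-\dim\mathcal C_{I_1}-\dim\mathcal C_{I_2}-\dim\mathcal C_{I_3}\ge\kappa$ whenever $[\ell]$ is the disjoint union of $I_1,I_2,I_3$, the sets $I_1$ and $I_2$ are short, and $I_1\cup I_2$ is not.*

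*Then every monotone circuit that detects $\mathcal C$ has at least $q^{\kappa-\delta}$ gates.*

*Proof.* Set $p=q^{\delta/(3\ell)}$ and $r=\lceil3\ell(2\ell+1)/\delta\rceil$, so that $p^r\ge q^{2\ell+1}$. A partition as in (b) exists, so $\kappa\le\ell$. Suppose that a circuit with fewer than $q^{\kappa-\delta}$ gates detects $\mathcal C$.

A *table* assigns real values to some terms on short sets, always including the empty term. If a term is given several values, we keep the largest. The *value of the table on $Y$* is the largest value of a term of the table contained in $Y$. A table is *reduced* if, for each $I$, its terms on $I$ form a reduced family. We give each input and each gate a reduced table.

A constant needs only the empty term. The input $u\in U$ gets the empty term with value 0 and $\{u\}$ with value 1. These tables are exact and reduced. For a gate $\phi$, we proceed in three steps.

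1. For each term $T'$ of value $\alpha'$ in the first input table, and each term $T''$ of value $\alpha''$ in the second, give $T'\cup T''$ the value $\phi(\alpha',\alpha'')$. As $\phi$ is nondecreasing, the resulting value on any $Y$ is $\phi$ applied to the values of the two tables.
2. Discard the unions that are not terms on short sets. This never increases the value on any $Y$. A codeword that contains a discarded union is *lost*.
3. While, for some $I$, the terms on $I$ have a $p$-spread link at some $T_0$, perform a *pluck*. Among the terms on $I$ that contain $T_0$, remove one of least value, and give that value to $T_0$.

A pluck never decreases the value on any $Y$. It increases it only if $Y$ contains $T_0$ but no term of the link. It also decreases the total size of the terms, so there are at most $\ell(q+1)^\ell$ plucks per gate.

*An input with no codeword.* Take $Y$ from Lemma 5. The probability that some pluck increases a value on $Y$ is at most
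$$q^\ell\cdot\ell(q+1)^\ell\cdot Kq^{-2\ell-1}<1.$$
Fix a set $Y$ for which this does not happen. By induction along the circuit, the value of each table on $Y$ is at most the true value of its gate. The output table thus has value less than $\vartheta$ on $Y$. Hence its empty term has value less than $\vartheta$.

*The codewords.* We count the codewords lost at one gate. A union that is not a term lies in no codeword. So fix short sets $I',I''$ whose union is not short, and consider terms $T'$ on $I'$ and $T''$ on $I''$.

- By Lemma 6, there are at most $p^\ell|\mathcal C_{I'}|$ choices for $T'$.
- The term $T''$ must agree with $T'$ on $I'\cap I''$. By Lemma 6 applied to a link, this leaves at most $p^\ell|\mathcal C_{I''\setminus I'}|$ choices.
- At most $|\mathcal C_{\overline{I'\cup I''}}|$ codewords contain $T'\cup T''$.

By (b), the product of these numbers is at most $p^{2\ell}q^{-\kappa}|\mathcal C|$. Summing over $I'$, $I''$ and the gates, the fraction of lost codewords is at most $4^\ell q^{-\delta/3}$.

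Similarly, by Lemma 6 and (a), the fraction of codewords that contain a nonempty term of the output table is at most $2^\ell p^\ell/q$.

For large $q$, some codeword $c$ is of neither kind. Since $c$ is not lost, induction shows that the value of each table on $c$ is at least the true value of its gate. The output table thus has value at least $\vartheta$ on $c$. This value can only come from the empty term, a contradiction. □

### 4.3. A tight lower bound for PMC

The construction forces the most expensive join of Section 2.1. Five branches meet at a bag of $k+1$ equations, and each branch avoids a different one. The extra equation plays the role of the counter $u$, whose range is worth two registers.

**Theorem 8.** *For every $k\ge4$ and $\epsilon>0$, there are arbitrarily large skeletons with $tw(G)\le k$ and $H$ complete for which every monotone circuit that computes the optimum for all weights in $\{1,\dots,n^2\}$ has at least $n^{2k+5-\epsilon}$ gates. The same holds with the bound $n^{2k+1-\epsilon}$ for weights in $\{1,2\}$.*

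*Proof.* Let $c=2$ for the first claim and $c=0$ for the second. Fix an integer $g\geq1$, let $L=4kg$, and let $q>L$ be a large prime. Constants may depend on $k$ and $g$.

*The code.* Let $\mathbb U=\mathbb F_q^g$. For $v\in\mathbb U^k=\mathbb F_q^{kg}$, let $\mathrm{RS}(v)$ list the values at $1,\dots,L$ of the polynomial of degree less than $kg$ with coefficient vector $v$. For $1\le s\le5$, let $\iota_s:\mathbb U^k\to\mathbb U^{k+1}$ insert a zero at position $s$. This is possible because $k\ge4$. Let $\mathrm{pr}:\mathbb U^k\to\mathbb U^c$ keep the first $c$ entries.

Consider fifteen vectors $v_{s,1},v_{s,2},v_{s,3}\in\mathbb U^k$, $1\le s\le5$, such that
$$v_{s,1}+v_{s,2}+v_{s,3}=0\quad\text{for each }s,\tag{5}$$
$$\sum_s\iota_s(v_{s,1})=0,\tag{6}$$
$$\sum_s\mathrm{pr}(v_{s,2})=0.\tag{7}$$
The concatenations of their fifteen $\mathrm{RS}$ encodings form a linear code $\mathcal C$ of length $\ell=15L$. The $3L$ coordinates with the same index $s$ form a *branch*.

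By (5), each branch has $2kg$ free dimensions. Equations (6) and (7) have rank $(k+c)g$ on one branch, and full rank $(k+1+c)g$ on two or more. So the codewords supported on $j$ given branches form a space of dimension $g\,e(j)$, where
$$e(0)=0,\qquad e(1)=k-c,\qquad e(j)=2kj-k-1-c\quad(j\ge2).$$

*The short sets.* A set $I$ *owns* a branch if it contains more than half of its coordinates. It is *short* if it owns at most two branches.

If a codeword is nonzero on a branch, then at least two of the three vectors in (5) are nonzero. It then has at least $2(L-kg+1)>3L/2$ nonzero coordinates in that branch. Hence $\dim\mathcal C_I\le g\,e(j)$ whenever $I$ owns $j$ branches.

In a partition as in (b), the set $I_1\cup I_2$ owns at least three branches. Thus each of the three parts owns at most two, and together they own at most five. As $e$ is increasing, (b) holds with
$$\kappa=g\big(e(5)-2e(2)-e(1)\big)=(2k+1+2c)\,g.$$

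If $I$ owns one or two branches, (a) holds because $e(1)+e(4)$ and $e(2)+e(3)$ are less than $e(5)$. If $I\neq\emptyset$ owns none, then $\mathcal C_I=0$, and it suffices to check that no coordinate vanishes on all of $\mathcal C$. This is true because any solution of (5) in one branch extends to a codeword, (6) and (7) having full rank on the other branches.

By Theorem 7 with $\delta=1$, detecting $\mathcal C$ requires at least $q^{\kappa-1}$ gates.

*The system.* Let $\beta=\lceil\log_2q\rceil$ and $b=g\beta$, and cut each register into $g$ *digits* of $\beta$ bits. Reading the digits modulo $q$, each $x\in\{0,1\}^{k\times b}$ represents a vector $v\in\mathbb U^k$, and every vector is represented.

Use one track for each of the fifteen vectors. For its test $t$, choose coefficients in $\{0,\dots,q-1\}$ such that $\theta_t(x)\equiv\mathrm{RS}(v)_t\pmod q$, and take $D=kbq$ and $Z_t=\{0,\dots,D-1\}$. These tests always pass. Their purpose is that the variable $y_{t,z}$ equal to 1 displays the corresponding symbol $z\bmod q$ of the codeword.

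Each scalar equation in (5)–(7) states that a sum of at most five digits is divisible by $q$. This sum is less than $10q$. With nine new 0/1 variables $\eta_1,\dots,\eta_9$, the condition becomes
$$\text{sum}+q(\eta_1+\dots+\eta_9)=9q.$$
Both sides lie in $[0,20q)$. Hence $f$ such equations, multiplied by $1,20q,\dots,(20q)^{f-1}$ and added, are equivalent to a single equation with coefficients and right side less than $(20q)^f$. We pack them as follows:

- for each $s$, (5) gives $k$ equations with $f=g$, which are the head ports of the three tracks of branch $s$;
- (6) gives $k+1$ equations with $f=g$, and all but the $s$-th are the tail ports of the track of $v_{s,1}$;
- (7) gives the extra equation, with $f=cg\le2g$. It is $0=0$ if $c=0$.

The solutions of this system display exactly the words of $\mathcal C$.

For each $s$, glue the three decompositions of Lemma 3 at their common bag of head ports. Join the five bags of tail ports to one central bag, which contains the $k+1$ equations of (6). Each variable $\eta$ occurs in at most one equation of the incidence graph, and is placed in a leaf bag. The incidence graph thus has treewidth at most $k$.

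It has $h=O(q\log q)$ vertices, and the system has height $R=\max\{5BD,(20q)^g\}=O(q^{g+1}\log q)$. Proposition 1 gives a skeleton with $q\le n\le q^{g+6}$ for large $q$.

*The weights.* Let $Y\subseteq U$. For each variable $j=y_{t,z}$ of a track, add 1 to $w^0(e_j)$ if the element of $U$ that it displays is not in $Y$. The resulting weights are at most $n^2$, and they lie in $\{1,2\}$ if $c=0$. By Proposition 1, the optimum equals $\omega$ if $Y$ contains a codeword, and exceeds $\omega$ otherwise.

Take a monotone circuit that computes the optimum. Negate its inputs and constants, and replace each gate $\phi$ by the nondecreasing function $(\alpha',\alpha'')\mapsto-\phi(-\alpha',-\alpha'')$. The new circuit computes minus the optimum. Each of its inputs is a constant, or a bit of $Y$ plus a constant, and these added constants can be absorbed into the gates. It therefore detects $\mathcal C$, with threshold $-\omega$, and its size is at least
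$$q^{\kappa-1}\ge n^{((2k+1+2c)g-1)/(g+6)}.$$
For $g$ large enough, the exponent exceeds $2k+1+2c-\epsilon$. □

Together with Theorem 1, this gives:

**Corollary 1.** *Let $k\ge4$. The least $\alpha$ such that all skeletons with $tw(G+\bar H)\le k$ have monotone circuits of size $O(n^\alpha)$ is $\alpha=2k+5$. The same holds for tropical circuits.*

## 5. Conclusion and open problems

We list our results, with the questions that they leave open:

- For $k\ge4$, the exponent $2k+7$ of [4] can be lowered by exactly two with monotone operations. What is the exact exponent for $k\le3$?
- Join nodes are responsible for the factor 2. Given a path decomposition of width $k$, the algorithm of Section 2.1 needs only $O(n^{k+4})$ operations.
- Monotonicity is also responsible for it, since Theorem 2 solves the instances of Theorem 8 in time $\tilde O(n^{k+7})$. Can time $n^{k+O(1)}$ be reached for arbitrary weights?
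- For unit weights and $k\ge3$, the best exponent of an unrestricted algorithm lies between $k$ and $k+5$, assuming SETH. We have not determined its exact value.

## References

[1] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[2] N. Alon and R. B. Boppana. The monotone circuit complexity of Boolean functions. *Combinatorica*, 7, 1987.

[3] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194, 2021.

[4] C. Bentz and P. Le Bodic. Complexity of the multicut problem, in its vanilla, partial and generalized versions, in graphs of bounded treewidth. *Theoretical Computer Science*, 809, 2020.

[5] H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing*, 25, 1996.

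[6] B. P. Cavalar, M. Kumar, and B. Rossman. Monotone circuit lower bounds from robust sunflowers. ECCC report TR20-181, 2020.

[7] E. Eiben, D. Lokshtanov, and A. E. Mouawad. Bisection of bounded treewidth graphs by convolutions. In *ESA*, 2019.

[8] F. V. Fomin, F. Panolan, M. S. Ramanujan, and S. Saurabh. On the optimality of pseudo-polynomial algorithms for integer programming. arXiv:1607.05342, 2016.

[9] N. Garg, V. V. Vazirani, and M. Yannakakis. Primal-dual approximation algorithms for integral flow and multicut in trees. *Algorithmica*, 18, 1997.

[10] M. Göös, P. Kamath, R. Robere, and D. Sokolov. Adventures in monotone complexity and TFNP. In *ITCS*, 2019.

[11] G. Gottlob and S. T. Lee. A logical approach to multicut problems. *Information Processing Letters*, 103, 2007.

[12] D. Hermelin, M. Kaspi, C. Komusiewicz, and B. Navon. Parameterized complexity of critical node cuts. arXiv:1503.06321, 2015.

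[13] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62, 2001.

[14] S. Jukna. *Tropical Circuit Complexity: Limits of Pure Dynamic Programming*. Springer, 2023.

[15] N. Kashyap. On minimal tree realizations of linear codes. *IEEE Transactions on Information Theory*, 55, 2009.

[16] K. Kluk and J. Nederlof. Lower bounds on pure dynamic programming for connectivity problems on graphs of bounded path-width. arXiv:2512.23121, 2025.

[17] D. Knop, N. Melissinos, and M. Vasilakis. Parameterized critical node cut revisited. arXiv:2506.23363, 2025.

[18] B. Komarath, A. Pandey, and C. S. Rahul. Monotone arithmetic complexity of graph homomorphism polynomials. In *ICALP*, 2022.

[19] T. Korhonen. Lower bounds on dynamic programming for maximum weight independent set. arXiv:2102.06901, 2021.

[20] D. Lokshtanov, D. Marx, and S. Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. *ACM Transactions on Algorithms*, 14, 2018.

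[21] P. Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic*, 62, 1997.

[22] A. A. Razborov. Lower bounds for the monotone complexity of some Boolean functions. *Soviet Mathematics Doklady*, 31, 1985.

[23] J. M. M. van Rooij. Fast algorithms for join operations on tree decompositions. In *Treewidth, Kernels, and Algorithms*, LNCS 12160. Springer, 2020.
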